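# Generalized Linear Bandits: a short proof of the $T^{3/5}$ lower bound

Claude

*Autonomous unpublished manuscript*

## 1 The generalized linear model

In round $t$ an agent picks an arm $x_t$ from a known subset of $\mathbb R^d$ and receives

$$R_t=\mu(x_t^T\theta_*)+\eta_t .$$

The parameter $\theta_*$ is unknown. The link $\mu$ is known, nondecreasing and $\kappa$-Lipschitz, with smallest slope $c_\mu\ge0$. Given $x_t$ and the past, $\eta_t$ is $\sigma$-subgaussian, where $\sigma>0$. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_x\mu(x^T\theta_*)-\mu(x_t^T\theta_*)\Big).$$

Zimmert's note [Z] states two theorems about this model. The one it proves, Theorem 1, is a lower bound of order $T^{3/5}$. Section 2 gives a short proof that uses no earlier bandit result.

The other, Theorem 3, is an upper bound for Explore-then-Commit on the unit sphere, and its proof is left unfinished. Section 3, which is independent of Section 2, proves it for $d\ge3$ under the note's assumptions and the normalization $\kappa,\sigma\ge1$. It also shows that the statement is false for $d=2$.

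## 2 A lower bound that does not depend on $c_\mu$

The construction below is that of [Z], with twice as many arms. The note concludes by quoting the minimax bound for $k$-armed bandits [ACFS]. The usual proofs of that bound combine the chain rule for relative entropy with Pinsker's inequality or a relative of it [ACFS, BC, GMS, LS]. Here one application of $e^y\ge1+y$ and a variance computation replace these tools.

Averaging over the good arm and comparing with pure noise is the idea of [ACFS]. Direct use of the likelihood ratio goes back to [LR]. The closest argument I know is in [JDZG], which bounds a likelihood ratio on a good event, using Chebyshev's inequality for its martingale part. Linearizing the ratio makes such an event unnecessary. I do not know an earlier source for this step.

**Theorem 1.** *Let $T\ge4^5$, $\epsilon=T^{-2/5}$ and $k=\lceil2T^{1/5}\rceil$. Take $k$ equally spaced arms $a_1,\dots,a_k$ on the unit circle, the 1-Lipschitz link*

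$$\mu(z)=\max\{0,\,z-1+\epsilon\},$$

*and independent standard Gaussian noise. Draw $\theta_*$ uniformly from the arms. Then every algorithm, randomized or not, has*

$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac38\,T^{3/5}.$$

This covers every fixed noise level. Standard Gaussian noise is $\sigma$-subgaussian for $\sigma\ge1$. For $\sigma<1$, multiply the link and the noise by $\sigma$, which multiplies the regret by $\sigma$.

**Corollary 1.1.** *For $0<\gamma\le\epsilon/k$, the same bound holds with constant $\frac16$ for the strictly increasing link $\mu(z)=\max\{\gamma(z-1+\epsilon),\,z-1+\epsilon\}$. Hence, even for $d=2$ and $c_\mu>0$, there is no $\tilde{\mathcal O}(\sqrt T)$ regret bound whose constants depend only on $d,\kappa,\sigma$.*

*Proof of Theorem 1.* We have $8\le k\le\frac94T^{1/5}$. For $i\ne j$,

$$1-a_i^Ta_j\ge2\sin^2(\pi/k)\ge8/k^2>\epsilon .$$

So the arm $\theta_*$ has mean $\epsilon$ and all other arms have mean $0$.

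**Lemma 2.** *If one of $k$ arms, chosen uniformly, has mean $\epsilon>0$, the others have mean $0$, and the noise is independent standard Gaussian, then*

$$\mathbb E\,\mathrm{Reg}(T)\ge\epsilon T\Big(1-\frac{1+\epsilon\sqrt T+\epsilon^2T/2}{k}\Big).$$

*Proof.* Let $N_i$ be the number of plays of arm $i$, and let $S_i=\sum_t\mathbf 1\{x_t=a_i\}R_t$. Write $\mathbb E_i$ for expectation when arm $i$ is the good one, and $\mathbb E_0$ for expectation when all rewards are pure noise. In the latter case $R_t$ is independent of $x_t$ and the past, so the terms of $S_i$ are centred and orthogonal. Thus

$$\mathbb E_0S_i=0,\qquad \mathbb E_0\sum_iS_i^2=\mathbb E_0\sum_iN_i=T. \tag{1}$$

In the likelihood ratio of a history under $i$ and under $0$, the algorithm's choices cancel, and each play of arm $i$ contributes $e^{\epsilon R_t-\epsilon^2/2}$. Therefore

$$
\begin{aligned}
\sum_i\mathbb E_i[T-N_i]
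&=\mathbb E_0\sum_i(T-N_i)\,e^{\epsilon S_i-\epsilon^2N_i/2}\\
&\ge\mathbb E_0\sum_i(T-N_i)\big(1+\epsilon S_i-\epsilon^2N_i/2\big)\\
&\ge(k-1)T-\epsilon\,\mathbb E_0\sum_iN_iS_i-\epsilon^2T^2/2 .
\end{aligned}\tag{2}
$$

The last line uses $\mathbb E_0S_i=0$ and $\sum_iN_i=T$. Finally, $\sum_iN_iS_i\le T(\sum_iS_i^2)^{1/2}$, which has mean at most $T^{3/2}$ by (1). The expected regret is $\epsilon/k$ times the left side of (2). □

Since $\epsilon^2T\le k/2$ and $k\ge8$, the bracket in Lemma 2 is at least $1-\frac18-\frac14-\frac14=\frac38$. □

*Proof of Corollary 1.1.* Put $f_i(x)=\mu(x^Ta_i)$. This equals $\epsilon$ at $a_i$ and lies in $[-2\gamma,0]$ at the other arms. So a wrong arm still costs at least $\epsilon$, and every arm $x$ satisfies

$$\sum_if_i(x)^2\le\epsilon^2+4k\gamma^2\le b^2:=\tfrac32\epsilon^2 .$$

The log-likelihood ratio is now $M_i-V_i/2$, where $M_i=\sum_tf_i(x_t)R_t$ and $V_i=\sum_tf_i(x_t)^2$. As before, $\mathbb E_0M_i=0$ and $\mathbb E_0M_i^2=\mathbb E_0V_i$, while $\sum_iV_i\le b^2T$. Hence (2) gives

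$$\sum_i\mathbb E_i[T-N_i]\ge(k-1)T-bT^{3/2}-b^2T^2/2 .$$

As $b^2T\le3k/4$, this is at least $kT\big(1-\frac18-\sqrt{3/32}-\frac38\big)\ge kT/6$. □

## 3 An upper bound for Explore-then-Commit with least squares

### 3.1 Assumptions

We work in the setting of [Z, Section 3.1]:

- The arms form the unit sphere of $\mathbb R^d$, with $d\ge2$, and $\|\theta_*\|=1$.
- The horizon $T\ge3$ is known.
- The derivative $\dot\mu$, defined almost everywhere, is even and takes values in $[0,\kappa]$.

The algorithm plays $n$ independent uniform arms and fits $\hat\theta$ by minimizing

$$L_n(\theta)=\frac1n\sum_{t\le n}\big(\mu(x_t^T\theta)-R_t\big)^2 .$$

It then commits to $\hat\theta/\|\hat\theta\|$, or to any arm if $\hat\theta=0$. We use only that $L_n(\hat\theta)\le L_n(\theta_*)$, so the minimum may be taken over the sphere or over $\mathbb R^d$. The length $n$ may depend on $T,\delta,d,\kappa,\sigma$ and the known link.

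Below, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

### 3.2 Results

**Theorem 3.** *Under these assumptions, let $\delta\in(0,1)$ and put*

$$\ell=\Big(1+\frac{\sigma^2}{\kappa^2}\Big)\log T\,\log\frac T\delta,\qquad q=\begin{cases}4/11,&d=2,\\ 2/(d+3),&d\ge3.\end{cases}$$

*There is a choice of $n$ for which, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le C\kappa\,\ell^{\,q}\,T^{1-q}.$$

For $d\ge3$ we have $1-q=\frac12+\frac{d-1}{2d+6}$. If $\kappa,\sigma\ge1$, then also $\kappa\ell^q\le2\kappa\sigma^2(\log^2T+\log\delta^{-1})$. This is the bound (7) of [Z] with $p=1$. Some normalization is needed, because that bound vanishes as $\sigma\to0$ and the cost of the first round does not.

For $d=2$ the note aims at the exponent $3/5$. The larger exponent $7/11$ in Theorem 3 cannot be improved.

**Proposition 4.** *Let $d=2$ and let the noise be independent standard Gaussian. For every $T\ge3$ there is a link as in Section 3.1, with $\kappa=1$, such that every algorithm that explores uniformly until a stopping time and then commits to one arm has $\mathbb E\,\mathrm{Reg}(T)\ge cT^{7/11}$ for some unit $\theta_*$.*

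With $\delta=1/T$, the bound in [Z] would give expected regret $\tilde{\mathcal O}(T^{3/5})$. It therefore fails for $d=2$.

A related algorithm, started from a good arm and with link-dependent constants, is analyzed in [RHJR]. Lemma 5 below is a standard least squares argument; compare [RV]. The case distinction on the length of $\theta$ in Lemma 6 adapts the idea of [Z, Lemma 5].

**Setup for Theorem 3.** Divide the rewards by $\kappa$, so that $\kappa=1$. Put

$$D=\mu(1)-\mu(0)\le1,\qquad r=(C_0\ell/T)^q\ge1/T,$$

where $C_0\ge1$ is chosen at the end. No round costs more than $2D$, so the theorem is immediate if $D\le r$. Assume $r<D$ and take $n=\lceil rT/D\rceil\le T$.

For $\beta\ge0$ let $G(\beta)=\mu(\cos\min\{\beta,\pi/2\})$. This function is continuous and nonincreasing, with

$$G(0)-G(\beta)\le\beta^2/2,\qquad G(0)-G(\pi/2)=D. \tag{3}$$

Choose $s\in(0,\pi/4)$ with $G(0)-G(2s)=r$. By (3), $s\ge\sqrt r/2$. Define

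$$g(\beta)=G(\beta)-G(\beta+s),\qquad J=\int_0^{\pi/2}g(\beta)^2\beta^{d-2}\,d\beta .$$

Note that $0\le g\le1$ and that $g$ vanishes beyond $\pi/2$. Set $g=0$ on negative arguments.

Call $\theta$ *bad* if it is zero or makes an angle of at least $2s$ with $\theta_*$. Committing to a vector that is not bad costs at most $r$ per round. Finally, write $h_\theta(x)=\mu(x^T\theta)-\mu(x^T\theta_*)$.

**Lemma 5.** *With probability at least $1-\delta/2$, every $\theta\in\mathbb R^d$ with $L_n(\theta)\le L_n(\theta_*)$ satisfies $\sum_{t\le n}h_\theta(x_t)^2\le C\sigma^2\log(T/\delta)$.*

*Proof.* Condition on the exploration arms. Each is drawn independently of the past, so the noise remains conditionally subgaussian. For the vectors $h=(h_\theta(x_t))_{t\le n}$ and $\eta=(\eta_t)_{t\le n}$, the hypothesis reads $\|h\|^2\le2\eta^Th$. By Markov's inequality, $\|\eta\|\le B:=2\sigma\sqrt{n/\delta}$ except with probability $\delta/4$. In that case $\|h\|\le2B$.

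Round each coordinate of $h$ towards zero to a multiple of $\rho=\sigma^2/(B\sqrt n)$, and call the result $y$. It is determined by which of the conditions $\pm h_t\ge j\rho$ hold, for $t\le n$ and $1\le j\le2B/\rho$. There are $N\le16n^{5/2}/\delta$ such conditions. By monotonicity, each is constant in $\theta$ or defines a half-space. Since $N$ half-spaces in $\mathbb R^d$ have at most $(N+1)^d$ membership patterns, $y$ ranges over at most $(N+1)^d$ vectors, fixed independently of the noise.

For each of these vectors,

$$\mathbb E\exp\frac{2\eta^Ty-\|y\|^2/2}{4\sigma^2}\le1 .$$

Put $z=\log(4(N+1)^d/\delta)$. By a union bound, except with probability $\delta/4$, all of them satisfy $2\eta^Ty\le\|y\|^2/2+4\sigma^2z$. Then

$$\|h\|^2\le2\eta^Ty+2B\rho\sqrt n\le\|h\|^2/2+4\sigma^2z+2\sigma^2 .$$

As $z\le C\log(T/\delta)$, the claim follows. □

**Lemma 6.** *With probability at least $1-Ce^{-cnJ}$, every bad $\theta$ satisfies $\sum_{t\le n}h_\theta(x_t)^2\ge cnJ$.*

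*Proof.* Write a uniform arm as $x=\cos\alpha\,\theta_*+\sin\alpha\,w$. The angle $\alpha\in[0,\pi]$ has density proportional to $\sin^{d-2}\alpha$, and $w$ is an independent uniform unit vector in $\theta_*^\perp$.

Fix a $\frac12$-net $W$ of the unit sphere of $\theta_*^\perp$, with $|W|\le C$, and put $U_u=\{w:\|w-u\|\le\frac12\}$ for $u\in W$. Each cap $U_u$ has probability at least $c$. For every unit $e\in\theta_*^\perp$, some cap satisfies $w^Te\ge\frac12$ throughout, and some cap satisfies $w^Te\le-\frac12$ throughout.

Write a bad vector as $\theta=\lambda\cos s\,\theta_*+be$, with $b\ge0$ and $e$ a unit vector in $\theta_*^\perp$. If $\lambda>0$, then $b\ge\lambda\cos s\tan2s\ge2\lambda\sin s$. There are two cases.

- Suppose $\lambda\le1$. Take a cap on which $w^Te\le-\frac12$, and let $\alpha\le\pi/2$. Then $x^T\theta\le0$ if $\lambda\le0$, and $x^T\theta\le\lambda\cos(\alpha+s)$ if $\lambda>0$. Either way $\mu(x^T\theta)\le G(\alpha+s)$, so $-h_\theta(x)\ge g(\alpha)$.
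- Suppose $\lambda>1$. Take a cap on which $w^Te\ge\frac12$, and let $s\le\alpha\le\pi/2+s$. Then $x^T\theta\ge\lambda\cos(\alpha-s)\ge\cos(\alpha-s)$. Since $\mu(x^T\theta_*)\le G(\alpha)$, we get $h_\theta(x)\ge g(\alpha-s)$.

Thus $h_\theta^2$ dominates one of the $2|W|$ fixed functions

$$\mathbf 1\{w\in U_u\}\,g(\alpha-j)^2,\qquad u\in W,\quad j\in\{0,s\}.$$

Each takes values in $[0,1]$. Each has mean at least $cJ$, because $\sin\alpha\ge\alpha/4$ on $[0,3\pi/4]$. By Chernoff's bound, a sum of independent $[0,1]$-valued variables with total mean $m$ falls below $m/2$ with probability at most $e^{-m/8}$. A union bound finishes the proof. □

**Lemma 7.** *With $a=\sqrt D/2$,*

$$J\ge\frac{rD^2}{16}\Big(\int_a^{\pi/2}\beta^{2-d}\,d\beta\Big)^{-1}.$$

*Proof.* Let $s_0=\sqrt r/2\le\min\{a,s\}$. Monotonicity, telescoping and (3) give

$$\int_a^{\pi/2}g\ \ge\int_a^{a+s_0}G-\int_{\pi/2}^{\pi/2+s_0}G\ \ge s_0\big(G(2a)-G(\pi/2)\big)\ge\frac{s_0D}{2}.$$

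Apply the Cauchy–Schwarz inequality to the integral on the left. □

*Proof of Theorem 3.* Sections 3.3 and 3.4 show that

$$J\ge c\,D\,r^{1/q-1}/\log T. \tag{4}$$

Consequently

$$nJ\ge cTr^{1/q}/\log T=cC_0(1+\sigma^2)\log(T/\delta).$$

Take $C_0$ large, depending only on $d$. Then Lemma 6 fails with probability at most $\delta/2$, and its lower bound exceeds the upper bound in Lemma 5. So with probability at least $1-\delta$ the estimate $\hat\theta$ is not bad, and

$$\mathrm{Reg}(T)\le2Dn+rT\le3rT+2\le5rT .\qquad\square$$

### 3.3 The case $d=2$

*Proof of (4).* Lemma 7 gives $J\ge crD^2$. Also, for $0\le\beta\le\sqrt r$, (3) gives

$$g(\beta)+g(\beta+s)=G(\beta)-G(\beta+2s)\ge r/2 .$$

Hence $g(\beta)^2+g(\beta+s)^2\ge r^2/8$ on this interval, and integrating yields $2J\ge r^{5/2}/8$. The geometric mean of the two bounds is $J\ge cDr^{7/4}$. □

*Proof of Proposition 4.* Now set $r=T^{-4/11}$ and take the odd link

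$$\mu(z)=\tfrac12\Big(r^{3/4}z+(z-1+r)_+-(-z-1+r)_+\Big).$$

Let $\cos\psi=1-r$ with $0<\psi<\pi/2$, so that $\psi\le C\sqrt r$. Take unit vectors $v,v'$ at angle $2\psi$. The arcs $I=\{x:x^Tv>1-r\}$ and $I'=\{x:x^Tv'>1-r\}$ are disjoint. When $\theta_*=v$, an arm outside $I$ costs at least $r/2$, and likewise for $v'$.

Consider $\mu(x^Tv)-\mu(x^Tv')$. Its linear part is at most $r^{3/4}\psi$ in absolute value. The rest is at most $r$ in absolute value and vanishes outside $\pm I$ and $\pm I'$. For uniform $x$, therefore,

$$\mathbb E\big(\mu(x^Tv)-\mu(x^Tv')\big)^2\le Cr^{5/2}. \tag{5}$$

Let $m=\lfloor c_1r^{-5/2}\rfloor$ for a small constant $c_1\le\frac12$, so that $m\le T/2$. Draw the first $m$ exploration arms and their rewards in advance. Two Gaussian vectors with identity covariance and means at distance $\Delta$ have total variation distance at most $\Delta/2$. By (5), the laws of these $m$ samples under $v$ and $v'$ are within total variation distance $\frac12$ once $c_1$ is small enough.

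Let $A$ be the event that the algorithm commits by time $m$ to an arm of $I$, and define $A'$ with $I'$. These events are disjoint and depend only on the $m$ samples and the algorithm's own randomness. Hence $\mathbb P_v(A)+\mathbb P_{v'}(A')\le\frac32$, and we may assume $\mathbb P_v(A)\le\frac34$.

So under $v$, with probability at least $\frac14$, the algorithm either explores for more than $m$ rounds or commits by time $m$ to an arm outside $I$. As $\mu$ is odd, each exploration round costs $\mu(1)\ge r^{3/4}/2$ in conditional expectation. It follows that

$$\mathbb E_v\,\mathrm{Reg}(T)\ge\frac14\min\Big\{\frac{(m+1)r^{3/4}}2,\ \frac{Tr}4\Big\}\ge cT^{7/11}.\qquad\square$$

The same link refutes the unproved Proposition 6 of [Z]. For the pair $v,v'$, its left side is $\mathcal O(r^{5/2})$ by (5), while its right side is at least $cr^{17/8}$.

### 3.4 The case $d\ge3$

*Proof of (4).* Since $D>r\ge1/T$,

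$$\int_a^{\pi/2}\beta^{2-d}\,d\beta\le a^{3-d}\log\frac{\pi}{2a}\le CD^{(3-d)/2}\log T .$$

Lemma 7 now gives

$$J\ge\frac{c\,rD^{(d+1)/2}}{\log T}\ge\frac{c\,Dr^{(d+1)/2}}{\log T},$$

which is (4), because $1/q-1=(d+1)/2$. □

## References

[ACFS] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32 (2002).

[BC] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721.

[GMS] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. arXiv:1602.07182.

[JDZG] K. Ji, Q. Di, Q. Zhao, Q. Gu. Minimax optimal regret for bandits with multiple optimal arms. arXiv:2612.40129.

[LR] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6 (1985).

[LS] T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

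[RHJR] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[RV] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[Z] J. Zimmert. Generalized Linear Bandits. Note, July 2016.
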